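\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title[A short proof for modified Halpern and Tikhonov-Mann iterations]
{A short convergence proof for the modified Halpern and Tikhonov-Mann
iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
H. Cheval, U. Kohlenbach and L. Leu\c{s}tean showed that the modified
Halpern and Tikhonov-Mann iterations have the same asymptotic behaviour and
that, under the conditions of Bo\c{t} et al.\ on the scalars, both converge
strongly in complete CAT(0) spaces, with uniform rates of asymptotic
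regularity and metastability. We give a short self-contained proof of these
results. The Cauchy property is obtained directly, by comparing two iterates
with a much later iterate whose distance to the anchor is nearly minimal.
No metric projection, Browder curve, weak compactness or Banach limit is
used. For accuracy $\varepsilon$, the resulting rate of metastability is
given by a recursion of length $O(\varepsilon^{-2})$, compared with
$O(\varepsilon^{-4})$ in the earlier rates known to us.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns two methods that approximate a fixed point of a
nonexpansive mapping $T:C\to C$ by alternating a Mann step with a step
towards an anchor $u\in C$. To describe them, suppose for the moment that
$C$ is a convex subset of a normed space. Take sequences $(\beta_n)$,
$(\lambda_n)$ in $[0,1]$ and put $T_nx=(1-\lambda_n)x+\lambda_nTx$.

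The \emph{Tikhonov-Mann iteration} of Cheval and Leu\c{s}tean
\cite{CheLeu22} is
\begin{equation}\label{TM}
x_{n+1}=T_n\big((1-\beta_n)u+\beta_nx_n\big).
\end{equation}
Its strong convergence in Hilbert spaces, for $u=0$, was studied in
\cite{YaoZhoLio09,BotCseMei19}.

Performing the two steps in the opposite order gives the \emph{modified
Halpern iteration} of Kim and Xu \cite{KimXu05},
\begin{equation}\label{MH}
y_{n+1}=(1-\beta_{n+1})u+\beta_{n+1}T_ny_n,
\end{equation}
which for $\lambda_n=1$ is Halpern's iteration \cite{Hal67}.

Cheval, Kohlenbach and Leu\c{s}tean \cite{CKL} reduced these iterations to
each other in a geodesic setting. They concluded that, under the conditions
of \cite{BotCseMei19}, both converge strongly in complete CAT(0) spaces and
have uniform rates of asymptotic regularity and of metastability. We collect
their results in Theorem~\ref{main}. The reduction itself is elementary. The
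difficult part, convergence and metastability, is obtained in \cite{CKL} by
adapting the proof of Cuntavepanit and Panyanak \cite{CunPan11} and its
quantitative analysis by Schade and Kohlenbach \cite{SchKoh12}.

The convergence proofs that we know first construct a candidate for the
limit, or an approximation of it, and then prove an asymptotic variational
inequality for this point. In Hilbert spaces one usually takes the
projection of $u$ onto the fixed point set and argues by weak compactness
\cite{Wit92,BotCseMei19}. The proofs in \cite{Sae10,CunPan11} use Banach
limits and the convergence of the Browder curve $z_t=tu+(1-t)Tz_t$. The
Banach limits can be removed, while the curve remains; see
\cite{KohLeu12,SchKoh12}, \cite[Lemma~3.3]{Sip21} and the recent work of
Dumitru and Leu\c{s}tean \cite{DumLeu26} in Hilbert spaces. A third method,
which comes from \cite{Koh11,FerLeuPin19}, was brought to CAT(0) spaces by
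Dinis and Pinto \cite{DinPin23} and applied to \eqref{TM} for families of
mappings by Cheval \cite{Che24}. It constructs an approximate projection,
shows that segments between approximate fixed points consist of approximate
fixed points, and derives an approximate variational inequality by
quasilinearization.

In this paper we show that this whole stage can be omitted. The CAT(0)
inequality implies that the iterates come close to any sufficiently good
approximate fixed point that is not much farther from $u$ than they are
(Lemma~\ref{key}). The sequence $(y_n)$ itself contains such points, namely
the late terms at which $d(u,y_n)$ is near its lower limit. Hence $(y_n)$ is
Cauchy, and replacing the lower limit by finitely many minima gives a rate
of metastability. This argument occupies Section~\ref{sec-meta}. For the
reduction and for asymptotic regularity we keep the known ideas, shortened
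by treating both iterations at once. Apart from the geometric facts recalled
in Section~\ref{sec-spaces}, everything that we use is proved.

\section{$W$-hyperbolic and CAT(0) spaces}\label{sec-spaces}

A \emph{$W$-space} is a metric space $(X,d)$ equipped with a mapping
$W:X\times X\times[0,1]\to X$, whose value at $(x,y,t)$ is written
$(1-t)x+ty$. A subset is \emph{convex} if it is closed under these
combinations. The space is \emph{$W$-hyperbolic} \cite{Koh05} if, for all
$x,y,z,w\in X$ and $s,t\in[0,1]$,
\[
\begin{array}{ll}
\text{(W1)} & d(z,(1-t)x+ty)\le(1-t)d(z,x)+td(z,y),\\[1mm]
\text{(W2)} & d((1-s)x+sy,(1-t)x+ty)=|s-t|\,d(x,y),\\[1mm]
\text{(W3)} & (1-t)x+ty=ty+(1-t)x,\\[1mm]
\text{(W4)} & d((1-t)x+tz,(1-t)y+tw)\le(1-t)d(x,y)+td(z,w).
\end{array}
\]
From (W1) and the triangle inequality one gets
\begin{equation}\label{segment}
d(x,(1-t)x+ty)=td(x,y),\qquad d(y,(1-t)x+ty)=(1-t)d(x,y).
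\end{equation}

Normed spaces are $W$-hyperbolic. So are CAT(0) spaces, with combinations
taken along geodesics \cite[pp.~386--388]{Koh08}. The only further property
of CAT(0) spaces that we need is the standard inequality
\begin{equation}\label{CN}
d^2(z,(1-t)x+ty)\le(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y)
\end{equation}
for $x,y,z\in X$ and $t\in[0,1]$; see \cite[Lemma~2.5]{DhoPan08}. In Hilbert
spaces it is an identity.

\section{The Tikhonov-Mann and modified Halpern iterations}

Let $C$ be a convex subset of a $W$-space $X$, let $u,x_0\in C$, and let
$T:C\to C$ be nonexpansive, that is, $1$-Lipschitz. With $T_n$ as in the
introduction, define
\begin{equation}\label{scheme}
y_n=(1-\beta_n)u+\beta_nx_n,\qquad x_{n+1}=T_ny_n .
\end{equation}
Eliminating $(y_n)$ gives \eqref{TM}, and eliminating $(x_n)$ gives
\eqref{MH}. Thus \eqref{scheme} generates the two iterations with starting
points related by $y_0=(1-\beta_0)u+\beta_0x_0$. This is the link found in
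\cite[Proposition~3.2]{CKL}; for $\lambda_n=1$ see also \cite{LeuNic15}.

Every Tikhonov-Mann iteration arises in this way. So does every modified
Halpern iteration: $\beta_0$ does not occur in \eqref{MH}, so we may take
$\beta_0=1$ and $x_0=y_0$. This choice preserves all the conditions and
moduli below. From now on, $(x_n)$ and $(y_n)$ are given by \eqref{scheme}.

\subsection{(Quantitative) conditions on the scalars}

We write $\N=\{0,1,\dots\}$ and $\N^*=\N\setminus\{0\}$. The conditions are
numbered as in \cite{CKL}. Each one is equivalent to the existence of the
data on its right, where $\sigma_i:\N\to\N$, $\Lambda\in\N^*$,
$N_\Lambda\in\N$, and $k$ ranges over $\N$. Whenever a condition is assumed,
we fix such data and call them its \emph{moduli}.
\[
\begin{array}{lll}
(H1) & \sum_n(1-\beta_n)=\infty,
 & \sum_{i=2}^{\sigma_1(k)}(1-\beta_i)\ge k;\\[2mm]
(H2) & \sum_n|\beta_{n+1}-\beta_n|<\infty,\quad
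 & \sum_{i>\sigma_2(k)}|\beta_{i+1}-\beta_i|\le\frac1{k+1};\\[2mm]
(H3) & \sum_n|\lambda_{n+1}-\lambda_n|<\infty,
 & \sum_{i>\sigma_3(k)}|\lambda_{i+1}-\lambda_i|\le\frac1{k+1};\\[2mm]
(H4) & \lim_n\beta_n=1,
 & 1-\beta_n\le\frac1{k+1}\text{ for }n\ge\sigma_4(k);\\[2mm]
(H5) & \liminf_n\lambda_n>0,
 & \lambda_n\ge\frac1\Lambda\text{ for }n\ge N_\Lambda.
\end{array}
\]

For $m\le n$ let $P_{m,n}=\prod_{i=m+1}^n\beta_i$, empty products being $1$.
We use $(H1)$ only through a function $\pi:\N\times\N^*\to\N$ such that
\begin{equation}\label{pi}
\pi(m,L)\ge m\qquad\text{and}\qquad P_{m,n}\le\frac1L\quad
\text{for all }n\ge\pi(m,L).
\end{equation}
One can take $\pi(m,L)=\sigma_1(m+\lceil\ln L\rceil)$. Indeed,
$\sigma_1(k)\ge k$, and for $n\ge\pi(m,L)$ we have
$\sum_{i=m+1}^n(1-\beta_i)\ge\ln L$, while $\beta_i\le e^{-(1-\beta_i)}$.

\begin{remark}\label{product}
For positive $\beta_n$, \cite{CKL} also considers, in place of $\sigma_1$, a
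function $\sigma_1^*$ with $\prod_{i=2}^{n+1}\beta_i\le\frac1{k+1}$ for
$n\ge\sigma_1^*(k)$, together with lower bounds for the partial products.
This variant is covered as well. If $\psi(m)\in\N^*$ and
$\prod_{i=2}^m\beta_i\ge1/\psi(m)$, then
$P_{m,n}\le\psi(m)\prod_{i=2}^n\beta_i$. So \eqref{pi} holds for
$\pi(m,L)=\max\{m,\sigma_1^*(L\psi(m)-1)+1\}$.
\end{remark}

\subsection{The main theorem}

A sequence $(z_n)$ in $C$ is \emph{asymptotically regular} with rate
$\Phi:\N\to\N$ if $d(z_n,z_{n+1})\le\frac1{k+1}$ whenever $n\ge\Phi(k)$.
With $d(z_n,Tz_n)$ in place of $d(z_n,z_{n+1})$, this defines
\emph{$T$-asymptotic regularity}. A functional $\Omega$ is a \emph{rate of
metastability} of $(z_n)$ (see \cite{Tao08,Koh08}) if for each $k\in\N$ and
$g:\N\to\N$ some $N\le\Omega(k,g)$ satisfies
\[
d(z_i,z_j)\le\frac1{k+1}\qquad\text{for all }i,j\in[N,N+g(N)].
\]

For the rest of the paper, $X$ is $W$-hyperbolic, $T$ has a fixed point $p$,
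and $K\in\N^*$ satisfies $K\ge\max\{d(x_0,p),d(u,p)\}$.

\begin{theorem}[\cite{CKL}]\label{main}
\leavevmode
\begin{enumerate}
\item Assume $(H4)$. If one of $(x_n)$, $(y_n)$ is asymptotically regular,
$T$-asymptotically regular, Cauchy, or convergent to a given point, then so
is the other. Rates of ($T$-)asymptotic regularity and of metastability
transfer in both directions.
\item Both sequences are asymptotically regular under $(H1)$--$(H3)$ and
$T$-asymptotically regular under $(H1)$--$(H5)$, with explicit rates. These
rates can be taken linear if $\lambda_n=\lambda\in(0,1]$, $\beta_1=0$ and
$\beta_n=1-\frac2n$ for $n\ge2$.
\item If $X$ is a CAT(0) space and $(H1)$--$(H5)$ hold, both sequences are
Cauchy, with explicit rates of metastability. If also $X$ is complete and
$C$ is closed, both converge to the fixed point of $T$ nearest to $u$.
\end{enumerate}
The rates in (ii) and (iii), and the transformations in (i), depend only on
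$K$ and the moduli.
\end{theorem}

\section{Rates of asymptotic regularity}

Put $D=2K$ and $B=\{z\in C\mid d(z,p)\le K\}$. The set $B$ has diameter at
most $D$, is convex by (W1), and is mapped into itself by $T$. As it
contains $u$ and $x_0$, it contains all $x_n$ and $y_n$. Each $T_n$ is
nonexpansive by (W4), and \eqref{segment} gives
\begin{align}
d(z,T_nz)&=\lambda_nd(z,Tz)\qquad(z\in C),\label{residual}\\
d(x_n,y_n)&\le D(1-\beta_n).\label{close}
\end{align}

\subsection{From one iteration to the other}

The following rates, and the idea of the proof, are those of
\cite[Propositions~4.2, 5.1]{CKL}.

\begin{proposition}\label{transfer}
Assume $(H4)$ and let $\theta(k)=\sigma_4(3D(k+1)-1)$.
\begin{enumerate}
\item A rate $\Phi$ of ($T$-)asymptotic regularity for either sequence gives
the rate $\max\{\theta(k),\Phi(3k+2)\}$ for the other.
\item A rate $\Omega$ of metastability for either sequence gives the rate
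$\Omega(3k+2,g_q)+q$ for the other, where $q=\theta(k)$ and
$g_q(n)=g(n+q)+q$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{close}, $d(x_n,y_n)\le\frac1{3(k+1)}$ for $n\ge\theta(k)$. So for
$i,j\ge\theta(k)$ both
\[
|d(x_i,x_j)-d(y_i,y_j)|\qquad\text{and}\qquad|d(x_i,Tx_i)-d(y_i,Ty_i)|
\]
are at most $\frac2{3(k+1)}$, which gives (i). For (ii), take
$N_0\le\Omega(3k+2,g_q)$ as in the definition of metastability and put
$N=N_0+q$. Then $N\ge\theta(k)$ and
$[N,N+g(N)]\subseteq[N_0,N_0+g_q(N_0)]$, so the same estimate applies.
\end{proof}

\subsection{Common rates for the two iterations}

We need one fact about real sequences, a finite form of Xu's lemma
\cite{Xu02} (compare \cite[Lemma~5.2]{KohLeu12}).

\begin{lemma}\label{unroll}
Let $m\le n$, and suppose that
$a_{i+1}\le\beta_{i+1}a_i+(1-\beta_{i+1})c+e_i$ for $m\le i<n$, where
$c,e_i\ge0$. Then $a_n\le P_{m,n}a_m+c+\sum_{i=m}^{n-1}e_i$.
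\end{lemma}

\begin{proof}
The hypothesis says that $a_{i+1}-c\le\beta_{i+1}(a_i-c)+e_i$. By induction,
$a_n-c\le P_{m,n}(a_m-c)+\sum_{i=m}^{n-1}e_i$.
\end{proof}

The next proof is the usual estimate of consecutive iterates
\cite{CunPan11,SchKoh12,CheLeu22}, carried out for both sequences together.

\begin{proposition}\label{asreg}
Under $(H1)$--$(H3)$, both sequences are asymptotically regular with rate
$\Sigma(k)=\pi(\gamma(k)+1,2D(k+1))$, where
\[
\gamma(k)=\max\{\sigma_2(4D(k+1)-1),\sigma_3(4D(k+1)-1)\}.
\]
Under $(H4)$ and $(H5)$, any rate $\Sigma$ of asymptotic regularity of
either sequence gives, for that sequence, the rate of $T$-asymptotic
regularity
\[
\widehat\Sigma(k)=
\max\{N_\Lambda,\Sigma(2\Lambda(k+1)-1),\sigma_4(2D\Lambda(k+1)-1)\}.
\]
\end{proposition}

\begin{proof}
Passing through the points $(1-\beta_{n+1})u+\beta_{n+1}x_n$ and
$T_{n+1}y_n$, respectively, we get from (W2) and (W4) that
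\begin{align*}
d(y_n,y_{n+1})&\le\beta_{n+1}d(x_n,x_{n+1})+D|\beta_{n+1}-\beta_n|,\\
d(x_{n+1},x_{n+2})&\le d(y_n,y_{n+1})+D|\lambda_{n+1}-\lambda_n|.
\end{align*}
Hence the numbers $a_n=\max\{d(x_n,x_{n+1}),d(y_{n-1},y_n)\}\le D$, $n\ge1$,
satisfy
\begin{equation}\label{steps}
a_{n+1}\le\beta_{n+1}a_n+D|\beta_{n+1}-\beta_n|+D|\lambda_{n+1}-\lambda_n|.
\end{equation}
For $n\ge\Sigma(k)$, Lemma~\ref{unroll} with $m=\gamma(k)+1$ and $c=0$ yields
\[
a_n\le\frac1{2(k+1)}+\frac1{4(k+1)}+\frac1{4(k+1)}=\frac1{k+1}.
\]
Next, since $x_{n+1}=T_ny_n$, \eqref{residual} and \eqref{close} give
\begin{equation}\label{res}
\begin{aligned}
\lambda_nd(x_n,Tx_n)&=d(x_n,T_nx_n)\le d(x_n,x_{n+1})+D(1-\beta_n),\\
\lambda_nd(y_n,Ty_n)&=d(y_n,x_{n+1})\le d(y_n,y_{n+1})+D(1-\beta_{n+1}).
\end{aligned}
\end{equation}
For $n\ge\widehat\Sigma(k)$ we have $\lambda_n\ge1/\Lambda$, and each of the
two summands in the relevant line is at most $\frac1{2\Lambda(k+1)}$.
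\end{proof}

\begin{proposition}\label{linear}
Let $\lambda_n=\lambda\in(0,1]$ and $\beta_n=1-\min\{1,2/n\}$ for $n\ge1$.
Then, for all $n\ge1$,
\begin{align*}
\max\{d(x_n,x_{n+1}),d(y_{n-1},y_n)\}&\le\frac{4K}n,\\
\max\{d(x_n,Tx_n),d(y_{n-1},Ty_{n-1})\}&\le\frac{8K}{\lambda n},
\end{align*}
where $\lambda_0=\lambda$ as well.
\end{proposition}

\begin{proof}
We show that $a_n\le2D/n$ by the induction of Sabach and Shtern
\cite[Lemma~3]{SabSht17}. For $n=1,2$ this holds because $a_n\le D$. For
$n\ge2$, \eqref{steps} gives
\[
a_{n+1}\le\frac{n-1}{n+1}\cdot\frac{2D}n+\frac{2D}{n(n+1)}=\frac{2D}{n+1}.
\]
The second bound follows from \eqref{res}, as $1-\beta_n\le2/n$.
\end{proof}

For $(x_n)$ these are the bounds of \cite[Proposition~4.10]{CKL}. For
$(y_n)$ they are half of those in \cite[Proposition~4.7]{CKL}, taken with
$M=4K$.

\section{Strong convergence and rates of metastability}\label{sec-meta}

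In this section $X$ is a CAT(0) space. We write
\[
r_n=d^2(u,y_n)\in[0,D^2].
\]

\begin{lemma}\label{key}
Let $z\in B$, $c\ge0$ and $m\le n$. If $d^2(u,z)\le r_i+c$ for $m<i\le n$,
then
\[
d^2(y_n,z)\le D^2P_{m,n}+c+2Dn\,d(z,Tz).
\]
\end{lemma}

\begin{proof}
Let $m\le i<n$ and $\beta=\beta_{i+1}$. As $T_i$ is nonexpansive,
\eqref{residual} gives $d(x_{i+1},z)\le d(y_i,z)+d(z,Tz)$. Distances in $B$
are at most $D$, so
\[
d^2(x_{i+1},z)\le d^2(y_i,z)+2D\,d(z,Tz).
\]
By \eqref{segment}, $r_{i+1}=\beta^2d^2(u,x_{i+1})\le\beta d^2(u,x_{i+1})$.
Therefore \eqref{CN} yields
\begin{align*}
d^2(y_{i+1},z)
&\le\beta d^2(x_{i+1},z)+(1-\beta)\big(d^2(u,z)-\beta d^2(u,x_{i+1})\big)\\
&\le\beta d^2(y_i,z)+(1-\beta)c+2D\,d(z,Tz).
\end{align*}
Now apply Lemma~\ref{unroll}.
\end{proof}

\begin{proposition}\label{conv}
Assume $(H1)$ and $d(y_n,Ty_n)\to0$. Then $(y_n)$ is Cauchy. If it has a
limit in $C$, this limit is the unique fixed point of $T$ nearest to $u$.
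\end{proposition}

\begin{proof}
Let $r=\liminf_nr_n$ and $\varepsilon>0$. Choose $m$ with
$r_i\ge r-\varepsilon$ for all $i>m$, and then $N\ge m$ with
$D^2P_{m,N}\le\varepsilon$. Let $n,n'\ge N$. Infinitely many $l$ satisfy
$r_l\le r+\varepsilon$, so one of them also satisfies
\[
2D\max\{n,n'\}\,d(y_l,Ty_l)\le\varepsilon.
\]
By Lemma~\ref{key} with $z=y_l$ and $c=2\varepsilon$, both $d^2(y_n,y_l)$
and $d^2(y_{n'},y_l)$ are at most $4\varepsilon$. Hence
$d(y_n,y_{n'})\le4\sqrt\varepsilon$, and $(y_n)$ is Cauchy.

Suppose that $y_n\to y\in C$. Then $Ty=y$ and $d^2(u,y)=r$. Let $z$ be any
fixed point with $d^2(u,z)\le r$; enlarging $K$, we may assume that
$z\in B$. With $\varepsilon$ and $m$ as above, apply Lemma~\ref{key} with
$c=\varepsilon$ and let $n\to\infty$. This gives $d^2(y,z)\le\varepsilon$
for every $\varepsilon>0$, so $z=y$.
\end{proof}

For the quantitative version, minima over finite intervals take the place of
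the lower limit.

\begin{proposition}\label{meta}
Assume $(H1)$, and let $\Phi$ be a rate of $T$-asymptotic regularity of
$(y_n)$. Given $k\in\N$ and $g:\N\to\N$, put $E=12(k+1)^2$ and $m_0=0$, and
define
\[
N_t=\pi(m_t,D^2E),\qquad m_{t+1}=\Phi\big(2DE(N_t+g(N_t))\big).
\]
Then $\Omega(k,g)=\max\{N_t\mid t<D^2E\}$ is a rate of metastability of
$(y_n)$.
\end{proposition}

\begin{proof}
Let $\mu_t=\min\{r_i\mid m_t\le i\le N_t+g(N_t)\}$. There is $t<D^2E$ with
$\mu_{t+1}\le\mu_t+1/E$, since otherwise $\mu_{D^2E}>D^2$. Choose
$l\ge m_{t+1}$ with $r_l=\mu_{t+1}$, and let $n\in[N_t,N_t+g(N_t)]$. Then
$r_l\le r_i+1/E$ for $m_t<i\le n$. The definitions of $N_t$ and $m_{t+1}$
give
\[
D^2P_{m_t,n}\le\frac1E,\qquad 2Dn\,d(y_l,Ty_l)\le\frac1E.
\]
By Lemma~\ref{key}, $d^2(y_n,y_l)\le3/E$, that is,
$d(y_n,y_l)\le\frac1{2(k+1)}$. The triangle inequality shows that $N=N_t$ is
as required.
\end{proof}

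\begin{proof}[Proof of Theorem~\ref{main}]
Part (i) follows from \eqref{close} and Proposition~\ref{transfer}, and part
(ii) from Propositions~\ref{asreg} and~\ref{linear}. For $(y_n)$, part (iii)
follows from (ii), Proposition~\ref{conv}, and Proposition~\ref{meta} with
$\Phi=\widehat\Sigma$. It passes to $(x_n)$ by (i).
\end{proof}

\begin{remark}
Several ingredients of this section have precedents. For a fixed point $z$,
the one-step estimate in Lemma~\ref{key} is essentially the one used in
\cite{Sae10,CunPan11}, and estimates with an error term for approximate
fixed points are common in proof mining \cite{Koh11,KohLeu12,DinPin23}. The
choice of $t$ in Proposition~\ref{meta} is the kind of counting argument by
which approximate projections are found in
\cite{Koh11,FerLeuPin19,DinPin23}. For the Browder curve, the Cauchy
property was derived from the distance to the anchor by Halpern
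\cite{Hal67}. The step that we have not found in earlier work is to minimize
this distance over the iterates alone. Lemma~\ref{key} compares $z$ with no
other points, and this is why no variational inequality is needed.
\end{remark}

\section{Conclusions}

The convergence of both iterations rests on two applications of
Lemma~\ref{unroll}. The first, to the distance between consecutive iterates,
gives asymptotic regularity. The second, to the squared distance from a
suitably chosen late iterate, gives the Cauchy property. The existence of a
fixed point nearest to $u$ comes out as a consequence.

The shorter proof also gives a simpler rate of metastability. The recursion
in Proposition~\ref{meta} has $48K^2(k+1)^2$ steps and requires no
monotonicity of $g$ or of the moduli. In \cite[Theorem~4.2]{KohLeu12},
\cite[Theorem~3.11]{Che24} and \cite[Theorem~5.1]{DumLeu26}, which treat
these or closely related iterations, the corresponding number of steps grows
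like $(k+1)^4$. It would be interesting to know whether a late iterate can
replace the Browder curve also in uniformly smooth Banach spaces, where
\eqref{CN} is not available.

\end{document}
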